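\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\tU}{\tilde{\mathbf{U}}}

\begin{document}
\title{Short Proofs of Two Capacity Lower Bounds for Rewritable Channels with Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory cell whose response depends on an unknown parameter can be probed with a few writes before data is stored in it. Venkataramanan, Tatikonda, Lastras-Monta\~no and Franceschini bounded the resulting capacity from below, for channels with output densities and a controller that encodes the cells jointly. We give a short, self-contained proof of their theorem. It replaces random binning, covering and joint typicality by one perturbation of a nearly optimal decoding set, and it removes a rounding loss from the bound. We also reprove their second theorem, which concerns uniform noise and a uniform offset of smaller width, using a writing rule with no thresholds to optimize.
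\end{abstract}

\section{Introduction}
Writing to a nonvolatile memory cell is a noisy operation, but the controller can inspect the result and try again. Every attempt takes time and wears the cell, so one asks how many bits can be stored for a given average number of attempts. This question was posed in \cite{Rew08}. For cells without a state, it was shown in \cite{Superpos} that an average of $\kappa$ writes adds at least $\log\kappa$ bits to the single-write capacity.

Venkataramanan et al.\ \cite{VTLF} added a hidden state to the model. An array has $n$ independent cells. Each has a state $S\sim P_S$, drawn once and revealed to neither the controller nor the decoder. A write with stimulus $X$ replaces the content of the cell by a fresh sample $Y$ from $P_{Y|XS}(\cdot|X,S)$, which is read without error. A code consists of:
\begin{itemize}
\item A controller, which chooses the stimuli and decides when to stop, using the message and the values read so far.
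\item A decoder, which sees only the final contents of the array.
\end{itemize}
A rate $R$ is achievable at cost $\kappa$ if there are codes with at least $2^{nR}$ messages, at most $n\kappa$ expected writes, and error probability tending to zero as $n\to\infty$. The capacity $C(\kappa)$ is the supremum of these rates.\footnote{The introduction of \cite{VTLF} describes cell-by-cell strategies, but the encoder in the proof of its Theorem 1 chooses each stimulus from the state estimates of all $n$ cells. Our Theorem \ref{thm:gen} uses the same freedom. Theorem \ref{thm:unif} needs only cell-by-cell strategies.}

The main theorem of \cite{VTLF} is a lower bound on $C(\kappa)$ for channels with output densities. Its proof estimates the states and then splits the message in two. One part is carried by a Gelfand-Pinsker code \cite{GP}. This requires a binned random codebook, the covering and packing lemmas, and joint typicality of the selected codeword with the output, which takes care on general alphabets \cite{Tan}. The other part is carried by interleaved target regions, whose intervals are treated as infinitesimal.

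Shorter proofs of the Gelfand-Pinsker theorem have appeared since. They use a random codebook with stochastic likelihood coders \cite{YAG}, the strong functional representation lemma with the channel coding theorem \cite{LiEG}, or the Poisson matching lemma \cite{LiA}. Any of them could supply the first part of the code, leaving the second part and its effect on the first to be analyzed.

This paper contains two proofs.
\begin{enumerate}
\item In Sections \ref{sec:gen} and \ref{sec:proof}, we obtain the general bound with no codebook of auxiliary words and no splitting of the message. We choose a decoding set that nearly maximizes the probability of hitting it minus a multiple of its size. The fact that one random word cannot appreciably improve this choice gives the Gelfand-Pinsker rate. No coding theorem or sampling lemma is invoked. The tools are the law of large numbers, Markov's inequality and elementary integration.
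\item In Section \ref{sec:unif}, we treat uniform noise with a narrower uniform offset. We keep the target regions of \cite{VTLF} but let the controller switch between two stimuli in both directions. This removes the optimized thresholds of \cite{VTLF} and does not raise the cost.
\end{enumerate}

Several ingredients are borrowed. The estimation phase and the use of finely interleaved intervals come from \cite{VTLF}. Choosing disjoint decoding sets one after another is Feinstein's method \cite{Feinstein}. Our perturbation uses the acceptance rule of rejection sampling \cite{vN}. It is close in spirit to the analysis of greedy coding for channels without state in \cite[Lemma 3.2]{BF}, which also bounds the gain from one added word.

\emph{Notation}: Bold letters are vectors of length $n$. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $h$ for the binary entropy function. Alphabets are standard Borel spaces, and all sets and maps are measurable.

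\section{Lower Bound on the Rewrite Capacity} \label{sec:gen}
The controller first spends $l$ writes on each cell and computes from them an estimate $\hat S(l)$ of its state. Let $\mathcal{P}_l$ be the set of joint distributions
\begin{equation}
P_S\cdot P_{\hat S(l)|S}\cdot P_{U|\hat S(l)}\cdot \mathbf{1}_{X=f(U,\hat S(l))}\cdot P_{Y|XS}
\label{eq:joint}
\end{equation}
obtained by varying the estimator, the auxiliary variable $U$ and the function $f$. We require $I(U;\hat S(l))<\infty$, since otherwise the expression below is $-\infty$ or undefined.

\begin{thm} \label{thm:gen}
Suppose that $P_{Y|XS}(\cdot|x,s)$ has a Lebesgue density on $\R$ for every $(x,s)$. Then for $\kappa\geq1$,
\begin{equation}
\begin{split}
C(\kappa)\geq \mathrm{conv}\Big(&\max_{0\leq l\leq\lfloor\kappa\rfloor-1}\ \sup_{\mathcal{P}_l}\big\{I(U;Y)\\
&\quad -I(U;\hat S(l))+\log(\kappa-l)\big\}\Big),
\end{split}
\label{eq:main}
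\end{equation}
where $\mathrm{conv}$ is the upper concave envelope in $\kappa$.
\end{thm}

The next section contains the proof.

\emph{Remarks}:
\begin{enumerate}
\item Theorem 1 of \cite{VTLF} is the same statement with $\log\lfloor\kappa-l\rfloor$ in place of $\log(\kappa-l)$, so it follows from \eqref{eq:main}.
\item After estimation, our controller repeats one stimulus per cell until it hits a target or reaches a fixed limit on attempts. The controller of \cite{VTLF} has no such limit. The Appendix shows that ours can be dropped too.
\end{enumerate}

\section{Proof of Theorem \ref{thm:gen}} \label{sec:proof}
A code amounts to a family of disjoint subsets of $\R^n$, any one of which the controller can reach with high probability. We show that every large set contains a very small reachable set, and then remove such sets one at a time.

Fix $l$, a distribution in $\mathcal{P}_l$ and $\epsilon\in(0,1)$, and write $\hat S=\hat S(l)$. Let $(\mbf S,\hS,\mbf U,\mbf X,\mbf Y)$ consist of $n$ independent copies of \eqref{eq:joint}. We measure the size of subsets of $\R^n$ by the law $Q$ of $\mbf Y$. Define
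\[
\varphi=\frac{dP_{\mbf U\hS}}{d(P_{\mbf U}\times P_{\hS})},\qquad
\psi=\frac{dP_{\mbf U\mbf Y}}{d(P_{\mbf U}\times Q)}.
\]
The first exists because $I(U;\hat S)<\infty$, and the second because $\mbf Y$ has a Lebesgue density given $\mbf U$. Put
\[
\alpha=2^{n(I(U;\hat S)+\epsilon)},\qquad \beta=2^{n(I(U;Y)-\epsilon)}.
\]
(If $I(U;Y)=\infty$, replace it throughout by an arbitrarily large number.) By the law of large numbers for $\log\varphi$ and $\log\psi$, all large $n$ satisfy
\begin{equation}
\Pr\big(\varphi(\mbf U,\hS)\leq\alpha,\ \psi(\mbf U,\mbf Y)\geq\beta\big)\geq1-\epsilon.
\label{eq:lln}
\end{equation}
Fix such an $n$.

\subsection{One Write after Estimation}
A \emph{rule} is a map $g$ from estimate vectors to stimulus vectors. Let $P_g$ be the law of the array after one write per cell with stimuli $g(\hS)$.

\begin{prop} \label{prop:one}
For every $A\subseteq\R^n$ there are a rule $g$ and a set $F\subseteq A$ with
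\[
Q(F)\leq\frac{\alpha}{\epsilon\beta},\qquad P_g(F)\geq Q(A)-3\epsilon.
\]
\end{prop}

\begin{IEEEproof}
Give each pair $(g,F)$ with $F\subseteq A$ the score
\[
\Phi(g,F)=P_g(F)-\frac{\epsilon\beta}{\alpha}\,Q(F).
\]
Scores are at most $1$, and the empty set scores $0$. Choose a pair whose score is nonnegative and within $\epsilon/\alpha$ of the supremum. Nonnegativity gives the bound on $Q(F)$.

\emph{Perturbation}: Draw $\tU\sim P_{\mbf U}$ and $t$ uniform on $[0,\alpha]$, independently of each other and of the array. With $f$ applied coordinatewise, set
\begin{align*}
g'(\hs)&=\begin{cases} f(\tU,\hs)&\text{if } t<\varphi(\tU,\hs)\leq\alpha,\\ g(\hs)&\text{otherwise,}\end{cases}\\
F'&=F\cup\{\mbf y\in A:\psi(\tU,\mbf y)\geq\beta\}.
\end{align*}
Since $\psi$ has mean $1$ under $P_{\mbf U}\times Q$, Markov's inequality gives
\begin{equation}
\expec\, Q(F')\leq Q(F)+1/\beta.
\label{eq:size}
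\end{equation}

Given $(\mbf S,\hS,\tU)$, the first case in $g'$ has probability $\varphi\mathbf 1_{\{\varphi\leq\alpha\}}/\alpha$. Its average over $\tU$ is almost surely at most $1/\alpha$, so the second case contributes at least $(1-1/\alpha)P_g(F)$ to $\expec P_{g'}(F')$. By \eqref{eq:joint}, weighting by $\varphi$ turns the law of $(\mbf S,\hS,\tU)$ into that of $(\mbf S,\hS,\mbf U)$. The first case therefore contributes at least
\[
\frac1\alpha\Pr\big(\varphi(\mbf U,\hS)\leq\alpha,\ \psi(\mbf U,\mbf Y)\geq\beta,\ \mbf Y\in A\big),
\]
which is at least $(Q(A)-\epsilon)/\alpha$ by \eqref{eq:lln}. Together with \eqref{eq:size}, this gives
\[
\expec\,\Phi(g',F')-\Phi(g,F)\geq\frac{Q(A)-P_g(F)-2\epsilon}{\alpha}.
\]
By the choice of $(g,F)$, the left side is at most $\epsilon/\alpha$.
\end{IEEEproof}

\subsection{Several Writes after Estimation}
With $k$ writes per cell, the controller can reach a set that is about $k^n$ times smaller.

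\begin{prop} \label{prop:many}
Let $k\geq1$ be real, let $g$ be a rule, and let $Q(F)\leq q$ with $q>0$. Then $F$ has a subset of $Q$-measure at most $2qk^{-n}$ that can be reached with probability at least $P_g(F)-\epsilon$, using at most $k$ expected writes per cell after estimation.
\end{prop}

\begin{IEEEproof}
For $k=1$, take $F$ itself. For $k>1$, let $T_N$ be the set of $y\in\R$ for which $Ny$ has fractional part less than $1/k$. Every finite measure $\nu$ with a density on $\R^d$ satisfies
\begin{equation}
\nu(T_N^d)\to k^{-d}\nu(\R^d)\quad\text{as }N\to\infty.
\label{eq:comb}
\end{equation}
Indeed, this classical fact is clear when the density is the indicator of a box, and linear combinations of these are dense in $L^1$. Applying it to $Q$ restricted to $F$ shows that $F\cap T_N^n$ is small enough for large $N$.

\emph{Writing}: Apply the $i$th coordinate of $g(\hS)$ to cell $i$ until the output lies in $T_N$ or $L$ attempts have been made.

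\emph{Analysis}: Condition on $(\mbf S,\hS)$. The attempts are then independent, and those on cell $i$ have a common law $\mu_i$ with a density. Let $\mu=\mu_1\times\dots\times\mu_n$, so that $\expec\mu(F)=P_g(F)$. The expected number of attempts on cell $i$ is
\[
c_i=\sum_{j=0}^{L-1}\big(1-\mu_i(T_N)\big)^j\leq L.
\]
Summing over the time of the first hit, the cell ends in a set $H\subseteq T_N$ with probability $c_i\mu_i(H)$. Hence the array ends in $F\cap T_N^n$ with probability
\begin{equation}
c_1\cdots c_n\,\mu(F\cap T_N^n).
\label{eq:hit}
\end{equation}
Let $\theta=1-(1-1/k)^L<1$. As $N\to\infty$, \eqref{eq:comb} shows that $c_i\to k\theta$ and that \eqref{eq:hit} tends to $\theta^n\mu(F)$. By bounded convergence, the unconditional cost of each cell tends to $k\theta<k$ and the probability of success tends to $\theta^nP_g(F)$. Choose $L$ with $\theta^n>1-\epsilon$, and then $N$ large.
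\end{IEEEproof}

\subsection{Code Construction}
Let $k=\kappa-l$, $\rho=2\alpha/(\epsilon\beta k^n)$ and $M=\lfloor\epsilon/\rho\rfloor+1$. We choose disjoint sets $F_1,\dots,F_M$, each of $Q$-measure at most $\rho$. At step $j$, the complement $A$ of the earlier sets has
\[
Q(A)\geq1-(j-1)\rho\geq1-\epsilon.
\]
Propositions \ref{prop:one} and \ref{prop:many} give a set $F_j\subseteq A$ with $Q(F_j)\leq\rho$ that can be reached with probability at least $1-5\epsilon$.

To store message $j$, the controller estimates the states and aims for $F_j$. The decoder reports which set contains the stored vector. Every message has error probability at most $5\epsilon$ and costs at most $l+k=\kappa$ expected writes per cell. The number of messages is
\[
M>\frac{\epsilon}{\rho}=\frac{\epsilon^2}{2}\,2^{n(I(U;Y)-I(U;\hat S)+\log(\kappa-l)-2\epsilon)}.
\]
Since $\epsilon$ is arbitrary, $C(\kappa)$ is at least the expression in braces in \eqref{eq:main}. Finally, $C$ is concave, because the array can be divided between two codes. This proves Theorem \ref{thm:gen}.

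\section{Uniform Noise Channel with Hidden State} \label{sec:unif}
Now let $Y=X+W+S$, where $X\in[0,1]$, the noise $W$ is uniform on $[-a/2,a/2]$ and fresh at each write, and $S$ is uniform on $[0,B]$. As in \cite{VTLF}, we assume $0<B<a$.

\begin{thm} \label{thm:unif}
For this channel, suppose that $p\in[0,1]$, $D\in(0,a-B)$ and the integer $m\geq1$ satisfy
\begin{equation}
p\frac aD+(1-p)\frac aB\left[2m-1+\frac{\pi}{\sqrt3}+\frac{\ln m!}{m}\right]\leq\kappa.
\label{eq:cost}
\end{equation}
Then
\[
C(\kappa)\geq h(p)+p\log\left\lfloor\frac{1+a-B}{D}\right\rfloor+(1-p)\log 2m.
\]
\end{thm}

\begin{IEEEproof}
The regions, their frequencies and the interior stimuli are those of \cite{VTLF}. The change is in how the exterior regions are written.

\emph{Interior regions}: Place $\lfloor(1+a-B)/D\rfloor$ disjoint intervals of length $D$ in $[B-a/2,1+a/2)$. For the interval $[y,y+D)$, repeat the stimulus $\max\{y+D-a/2,0\}$. As $D<a-B$, the range of the output covers the interval whatever the state, so the expected cost is $a/D$.

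\emph{Exterior regions}: Let $w=B/(2m)$. For $1\leq i\leq2m$, region $E_i$ has a left piece $-a/2+[(i-1)w,iw)$ and a right piece, which is its translate by $1+a$. Put $s=S/w$ and $r=a/w>2m$. After each write the controller computes
\[
Z=(Y-X+a/2)/w,
\]
which is uniform on $[s,s+r]$ given the state. It starts with stimulus $1$ if $i\leq m$ and with stimulus $0$ otherwise.
\begin{itemize}
\item With stimulus $1$, it stops if $Z\in[r+i-1,r+i)$, which is a hit on the right piece. It switches to $0$ if $Z<i$.
\item With stimulus $0$, it stops if $Z\in[i-1,i)$, which is a hit on the left piece. It switches to $1$ if $Z>r+i-1$.
\end{itemize}
Thus it switches whenever a reading proves that part of the current piece is out of reach. (If $B>1$, a stimulus may also hit the opposite piece. Stopping then only lowers the cost.)

\emph{Analysis}: The reflection $(X,S,Y)\mapsto(1-X,B-S,1+B-Y)$ exchanges $E_i$ and $E_{2m+1-i}$ up to endpoints, so we may take $i\leq m$.

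If $s\geq i$, there is no switch and the expected cost is $r$. If $s\leq i-1$, there is exactly one switch and the expected cost is $r/(i-s)+r$. Otherwise $s=i-1+x$ with $0<x<1$. A run of either stimulus then lasts $r$ writes on average. It ends in a switch with probability $1-x$ for stimulus $1$, and $x$ for stimulus $0$. The expected costs $\tau_1,\tau_0$ starting from the two stimuli satisfy
\[
\tau_1=r+(1-x)\tau_0,\qquad \tau_0=r+x\tau_1.
\]
Hence $\tau_1=r(2-x)/(1-x+x^2)$, whose integral over $(0,1)$ is $r\pi/\sqrt3$. Since $s$ is uniform on $[0,2m]$, the expected cost of $E_i$ is
\[
\frac{r}{2m}\left[(2m-i)+(\ln i+i-1)+\frac{\pi}{\sqrt3}\right].
\]
Here $r/(2m)=a/B$, and the average of the bracket over $i\leq m$ is the bracket in \eqref{eq:cost}.

\emph{Rate}: Share frequency $p$ equally among the interior regions and $1-p$ equally among the exterior ones. Take as messages all sequences of $n$ regions with these frequencies, rounded in favor of the cheapest region. The cost is at most $\kappa$ by \eqref{eq:cost}. The regions are disjoint, so decoding is exact, and the rate tends to the entropy of the frequencies. This entropy is the stated bound.
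\end{IEEEproof}

It remains to compare \eqref{eq:cost} with the condition in \cite{VTLF}. The comparison holds for all values of the thresholds $\delta_i$ used there, and so for the optimal ones.

\begin{corr}[Theorem 2 of \cite{VTLF}]
For any $\delta_1,\dots,\delta_m\in[0,1)$, Theorem \ref{thm:unif} remains true if the bracket in \eqref{eq:cost} is replaced by
\begin{equation}
2m+1+\frac1m\sum_{i=1}^m\left(\ln\frac{i-\delta_i}{(1-\delta_i)^2}+\frac{\delta_i\ln\delta_i}{1-\delta_i}\right),
\label{eq:old}
\end{equation}
where $0\ln0=0$.
\end{corr}

\begin{IEEEproof}
We show that \eqref{eq:old} exceeds that bracket. Since $(i-\delta)/(1-\delta)\geq i$, it suffices that
\[
\gamma(\delta):=-\ln(1-\delta)+\frac{\delta\ln\delta}{1-\delta}>\frac{\pi}{\sqrt3}-2=-0.1862\ldots
\]
The derivative $\gamma'$ has the sign of $\ln\delta+2(1-\delta)$. This concave function is negative near $0$, positive at $0.21$ and zero at $1$. So $\gamma$ is smallest at a point $\delta<0.21$ with $\ln\delta=-2(1-\delta)$. There it equals $-\ln(1-\delta)-2\delta$, an expression that decreases on $[0,1/2]$. Hence $\min\gamma>-\ln0.79-0.42>-0.185$.
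\end{IEEEproof}

\section{Conclusion}
For channels with output densities, the lower bound of \cite{VTLF} follows from measuring how little of the output space a single message needs. One write after estimation needs a set of measure about $2^{-n(I(U;Y)-I(U;\hat S))}$, and an average of $k$ writes divides this by about $k^n$.

The argument gives no efficient way to find these sets, and like the original it depends on exact reads. It also does not aim at the sharper finite-blocklength estimates that \cite{LiA} provides for the Gelfand-Pinsker channel. We do not claim that either lower bound equals the capacity.

\appendix
\emph{Proposition \ref{prop:many} without a limit on attempts}:

For $k=1$, use the target $\R$. For $k>1$, we enlarge the target by a small set whose hitting time has finite mean. Keep the notation of the proof of Proposition \ref{prop:many}, and fix $\eta\in(0,1)$ with $2n(k-1)\eta<\epsilon$.

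For $j\geq1$, define $G_j$ like $T_N$ with $\eta2^{-j}$ in place of $1/k$. By \eqref{eq:comb} and bounded convergence, its period can be taken so small that every cell $i$ satisfies
\[
\expec\mu_i(G_j)\leq\eta2^{1-j},\qquad \Pr\big(\mu_i(G_j)<\eta2^{-j-1}\big)\leq4^{-j}.
\]
Let $G=\bigcup_jG_j$. Then $\expec\mu_i(G)\leq2\eta$. Also $1/\mu_i(G)$ exceeds $2^{j+1}/\eta$ with probability at most $4^{-j}$, so it has finite mean.

Now write each cell until its output lies in $T_N\cup G$. Formula \eqref{eq:hit} holds with the new conditional cost $c_i=1/\mu_i(T_N\cup G)\leq1/\mu_i(G)$. Applying \eqref{eq:comb} to $\mu_i$ restricted to the complement of $G$ gives, almost surely,
\[
c_i\to\frac{k}{1+(k-1)\mu_i(G)}<k.
\]
By dominated convergence, $\expec c_i<k$ for large $N$. The probability \eqref{eq:hit} tends to
\[
\frac{\mu(F)}{\prod_i\big(1+(k-1)\mu_i(G)\big)}\geq\mu(F)-(k-1)\sum_i\mu_i(G).
\]
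The right side has mean greater than $P_g(F)-\epsilon$, so bounded convergence completes the proof.

\begin{thebibliography}{11}
\bibitem{Rew08} L.~A. Lastras-Monta\~no, M.~Franceschini, T.~Mittelholzer, and M.~Sharma, ``Rewritable storage channels,'' IBM Research Report RC24653, 2008.
\bibitem{Superpos} L.~A. Lastras-Monta\~no, T.~Mittelholzer, and M.~M. Franceschini, ``Superposition coding in rewritable channels,'' in \emph{Proc. Information Theory and Applications Workshop}, 2010.
\bibitem{VTLF} R.~Venkataramanan, S.~Tatikonda, L.~A. Lastras-Monta\~no, and M.~Franceschini, ``Rewritable storage channels with hidden state,'' arXiv:1206.2491.
\bibitem{GP} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Problems of Control and Information Theory}, vol.~9, pp.~19--31, 1980.
\bibitem{Tan} V.~Y.~F. Tan, ``A formula for the capacity of the general Gel'fand-Pinsker channel,'' arXiv:1210.1091.
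\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2013. arXiv:1303.0696.
\bibitem{LiEG} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018. arXiv:1701.02827.
\bibitem{LiA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021. arXiv:1812.03616.
\bibitem{Feinstein} A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Professional Group on Information Theory}, vol.~4, pp.~2--22, 1954.
\bibitem{vN} J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{National Bureau of Standards Applied Mathematics Series}, vol.~12, pp.~36--38, 1951.
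\bibitem{BF} S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,'' arXiv:1508.04095.
\end{thebibliography}
\end{document}
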